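\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[colorlinks=true]{hyperref}

\def\bR{{\mathbf{R}}}
\def\bS{{\mathbf{S}}}
\def\cA{{\mathcal{A}}}
\def\mfn{{\mathfrak{n}}}
\def\qed{\hfill$\Box$\par}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]

\title{Aggregating regular norms: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note is about a theorem of Juditsky and Nemirovski \cite{JN22}: a monotone convex aggregation of $K$ regular norms is regular, with a loss which is only logarithmic in $K$. We give a short elementary proof. We write the square of a nearby norm as a maximum of weighted sums, and obtain its smoothness by averaging the optimal weights at two points. The proof also yields explicit constants: $(\varkappa,\varsigma)$-regular norms aggregate into a $(\varkappa+\ln K,\sqrt{e}\,\varsigma)$-regular one. We include short proofs of the other results of \cite{JN22}.
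\end{abstract}

\section{Introduction}
We are concerned with {\sl regular norms} on finite-dimensional spaces, a notion due to Juditsky and Nemirovski \cite{JN08}. Informally, a norm is $(\varkappa,\varsigma)$-regular if, after a distortion by a factor at most $\varsigma$, its square has ``curvature'' at most $\varkappa$; the definition is given in Section \ref{regnorms}. Moderate values of $\varkappa$ and $\varsigma$ yield dimension-free large deviation bounds for martingales, and good proximal setups for convex minimization over the unit ball of the conjugate norm \cite{JN08,JN22}. Standard examples are the $\ell_r$ and Schatten norms with $2\leq r\leq\infty$, for which one can keep $\varsigma$ bounded and $\varkappa$ at most logarithmic in the dimension.
\par
Many further examples are supplied by the main theorem of \cite{JN22}. It says that if $\|\cdot\|_1,\dots,\|\cdot\|_K$ are $(\varkappa,\varsigma)$-regular and $\theta$ is a monotone norm on $\bR^K_+$, then the norm $\theta^{1/2}(\|x_1\|_1^2,\dots,\|x_K\|_K^2)$ is $(c_1[\ln(K+1)+\varkappa],c_2\varsigma)$-regular with absolute constants $c_1,c_2$. The special case of $\ell_r$-sums appeared in \cite[Propositions 3.5 and 3.6]{JN08}.
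\par
The only earlier proof of the general theorem known to us is that of \cite{JN22}. There $\theta$ is first smoothed and perturbed, and the approximating norm is defined by a minimization problem. One then shows that the minimizer is unique and continuous, differentiates the optimal value by means of the optimality conditions, bounds a Taylor expansion for small increments away from the coordinate hyperplanes, and passes from the local bound to a global one.
\par
Our goal is {\sl a proof which needs none of these steps.} We write $\theta(t)=\max_{a\in\cA}a^Tt$ with a convex set $\cA$ of nonnegative weights, and raise the weights to a power slightly less than 1. Smoothness of the resulting norm amounts to an inequality between its values at $x+h$, $x-h$, $x$ and $h$. If $a$ and $b$ are optimal weights at the first two points, we use the weight $(a+b)/2$ at the last two. What remains is a scalar estimate for each block separately, the three lines (\ref{key}) below.
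\par
The ingredients are classical. Expressing smoothness by a midpoint inequality is standard, see Ball, Carlen and Lieb \cite{BCL}. The scalar two-point inequality we use is Bonami's \cite{Bonami}. Its application to the pair $\|x+h\|$, $\|x-h\|$ follows \cite[Proposition 7]{BCL} and Naor \cite[Lemma 2.2 and Corollary 2.3]{Naor}, who bounds the smoothness of $L_r(X)$ in this way; this is the closest earlier argument we know. In qualitative form, power type 2 smooth renorming of 2-convex Banach lattices with finite concavity goes back to Figiel \cite{Figiel}, see \cite[Section 1.f]{LT}. Raising the weights to a power is a way to write a Calder\'on product \cite{Calderon} with a Euclidean norm, a known source of smooth lattice norms (Pisier \cite{Pisier}). Finally, our approximating norm is essentially that of \cite{JN22}, written in dual form. Our contribution is the observation that in this form its smoothness follows directly by averaging the weights.
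\par
Section \ref{sec:main} contains the definitions and the statements, which are numbered as in \cite{JN22}. Section \ref{sec:elln} specializes them to ellitopic and spectratopic norms. The proofs are collected in the appendix. The proof of the main theorem consists of Section \ref{sec:proof} and the two standard lemmas proved in Section \ref{sec:tech}.

\section{Problem statement and main results}\label{sec:main}
\subsection{Regular norms}\label{regnorms}
Fix reals $\varkappa,\varsigma\geq1$. A norm $\mfn$ on $\bR^n$ is {\em $\varkappa$-smooth} if $\Phi=\mfn^2$ is continuously differentiable and
\begin{equation}\label{smooth}
\Phi(x+h)\leq\Phi(x)+h^T\nabla\Phi(x)+\varkappa\Phi(h)\quad\forall x,h.
\end{equation}
By Lemma \ref{lem:mid}, this property, differentiability included, is equivalent to the {\em midpoint inequality}
\begin{equation}\label{mid}
\tfrac12\left[\Phi(x+h)+\Phi(x-h)\right]\leq\Phi(x)+\varkappa\Phi(h)\quad\forall x,h.
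\end{equation}
Two norms are {\em within factor $\varsigma$} if each is at most $\varsigma$ times the other. A norm is {\em $(\varkappa,\varsigma)$-regular} if it is within factor $\varsigma$ of a $\varkappa$-smooth norm. The parameters of smoothness and regularity are preserved when a norm is multiplied by a positive constant or composed with an injective linear map.

\subsection{Main results}
\begin{theorem}\label{thm:main}
Let $\theta:\bR^K_+\to\bR$ be convex, continuous, positively homogeneous of degree 1, positive outside of the origin, and monotone, that is, $\theta(t)\leq\theta(t')$ for $0\leq t\leq t'$. Let $\|\cdot\|_i$, $1\leq i\leq K$, be $(\varkappa,\varsigma)$-regular norms on $\bR^{n_i}$. Then for every positive integer $p$ the aggregated norm
\begin{equation}\label{agg}
\|[x_1;\dots;x_K]\|=\theta^{1/2}(\|x_1\|_1^2,\dots,\|x_K\|_K^2)
\end{equation}
is $(\varkappa+2p-2,\,K^{1/(4p)}\varsigma)$-regular. In particular, it is $(\varkappa+\ln K,\,\sqrt{e}\,\varsigma)$-regular.
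\end{theorem}
Thus \cite[Theorem 2.1]{JN22} holds with $c_1=1$ and $c_2=\sqrt{e}$. The next two statements are taken from \cite{JN22} with unchanged constants (for the second, see also \cite[Proposition 3.4]{JN08}). We include them because (\ref{mid}) shortens their proofs as well. Recall that a norm on $\bR^K$ is {\em absolute} if it is invariant under sign changes of the coordinates; such a norm is monotone on $\bR^K_+$.
\begin{theorem}\label{thm:abs}
If $\theta$ is a $(\overline{\varkappa},\overline{\varsigma})$-regular absolute norm on $\bR^K$ and the norms $\|\cdot\|_i$ are $(\varkappa',\varsigma')$-regular, then the norm {\rm(\ref{agg})} is $(2\overline{\varkappa}+\varkappa',\,\varsigma'\sqrt{\overline{\varsigma}})$-regular.
\end{theorem}
\begin{proposition}\label{prop:fact}
If $\|\cdot\|$ is a $(\varkappa,\varsigma)$-regular norm on $\bR^n$ and $P:\bR^n\to\bR^m$ is linear and onto, then the factor-norm $\|u\|'=\min\{\|x\|:Px=u\}$ is $(\varkappa,\varsigma)$-regular.
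\end{proposition}

\paragraph{Remark.} The smooth norm behind Theorem \ref{thm:main} is explicit. Up to a constant factor, its square is the optimal value of the concave maximization problem (\ref{Phi}) in $K$ variables. For $\theta(t)=\max_it_i$ and $\|x_i\|_i=|x_i|$, $x_i\in\bR$, this is the $\ell_{2p}$ norm, and our bound returns its exact smoothness constant $2p-1$ (for $K\geq2$).
\par
In the notation of Section \ref{sec:proof}, and up to a shift of $p$ by one, the function used in \cite{JN22} is
\[
\min_{t\geq0,\ \theta(t)\leq1}\Big[\sum_i\omega_i^p(x_i)/t_i^{p-1}\Big]^{1/p},
\]
with $\theta$ suitably smoothed. Problem (\ref{Phi}) is the dual of this one. We make no use of the duality.

\section{Illustration: ellitopic and spectratopic norms}\label{sec:elln}
Let $\theta$ be as in Theorem \ref{thm:main}. The unit balls of the following norms are the full-dimensional ellitopes and spectratopes of \cite[Sections 4.2.1 and 4.3.1]{JN20}.
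\paragraph{Ellitopic norms.} Positive semidefinite $n\times n$ matrices $T_1,\dots,T_K$ with positive definite sum define the norm
\begin{equation}\label{ell}
x\mapsto\theta^{1/2}(x^TT_1x,\dots,x^TT_Kx)
\end{equation}
on $\bR^n$. An {\em ellitopic norm} is a factor-norm of (\ref{ell}).
\paragraph{Spectratopic norms.} Let $\bS^d$ be the space of symmetric $d\times d$ matrices and $\|\cdot\|_{2,2}$ the spectral norm. Linear maps $S_i:\bR^n\to\bS^{d_i}$, $i\leq K$, with trivial common kernel define the norm
\begin{equation}\label{spec}
x\mapsto\theta^{1/2}(\|S_1[x]\|_{2,2}^2,\dots,\|S_K[x]\|_{2,2}^2).
\end{equation}
A {\em spectratopic norm} is a factor-norm of (\ref{spec}).
\par\medskip
We obtain the following explicit form of \cite[Theorem 3.1]{JN22}.
\begin{theorem}\label{thm:ell}
{\rm(i)} Every factor-norm of {\rm(\ref{ell})} is $(1+\ln K,\sqrt{e})$-regular.
\par\noindent
{\rm(ii)} Every factor-norm of {\rm(\ref{spec})} is $(1+\ln K+\ln d,\,e)$-regular, where $d=\max_id_i$.
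\end{theorem}

\appendix
\section{Appendix}
\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}
\subsubsection{Preliminary step}
Let $e_i$ be the standard basis vectors of $\bR^K$. We may assume that $\theta(e_i)=1$ for all $i$. Indeed, dividing the $i$-th argument of $\theta$ by $\theta(e_i)$ and multiplying $\|\cdot\|_i^2$ by $\theta(e_i)$ changes neither the hypotheses nor (\ref{agg}). By monotonicity we then have $t_i\leq\theta(t)$ for $t\geq0$. The set
\[
\cA=\{a\in\bR^K_+:\ a^Tt\leq\theta(t)\ \ \forall t\geq0\}
\]
is convex, closed and contained in $[0,1]^K$, and
\begin{equation}\label{supp}
\theta(t)=\max_{a\in\cA}a^Tt\quad\forall t\geq0.
\end{equation}
To see (\ref{supp}), note that $s\mapsto\theta(|s_1|,\dots,|s_K|)$ is an absolute norm on $\bR^K$. If $g$ is its subgradient at $t$, then $a=[|g_1|;\dots;|g_K|]$ belongs to $\cA$, and $a^Tt\geq g^Tt=\theta(t)$. By (\ref{supp}), the function (\ref{agg}) is a maximum of seminorms; being positive outside of the origin, it is a norm.

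\subsubsection{The smooth approximation}
Choose $\varkappa$-smooth norms $\mfn_i$ within factor $\varsigma$ of $\|\cdot\|_i$. Put $\omega_i=\mfn_i^2$ and $\omega(x)=[\omega_1(x_1);\dots;\omega_K(x_K)]$. With $q=1-1/p$ (and $0^0=1$), define
\begin{equation}\label{Phi}
\Phi(x)=\max_{a\in\cA}\sum_{i=1}^Ka_i^q\,\omega_i(x_i).
\end{equation}

\paragraph{1$^o$. Distortion.} For $a\in\cA$ and $t\geq0$, the bounds $a_i\leq1$, $t_i\leq\theta(t)$ and H\"older's inequality give
\[
a^Tt\leq\sum_ia_i^qt_i\leq\Big(\sum_ia_it_i\Big)^q\Big(\sum_it_i\Big)^{1/p}\leq K^{1/p}\theta(t).
\]
Taking $t=\omega(x)$ and maximizing over $a$, we get
\begin{equation}\label{dist}
\theta(\omega(x))\leq\Phi(x)\leq K^{1/p}\theta(\omega(x)).
\end{equation}
In particular $\Phi^{1/2}$, which is a maximum of seminorms, is a norm.

\paragraph{2$^o$. Smoothness.} Fix $x,h$. Let $a,b\in\cA$ attain the maximum in (\ref{Phi}) at $x+h$ and $x-h$ respectively, and let $c=(a+b)/2\in\cA$. Put $u_i=\mfn_i(x_i+h_i)$ and $v_i=\mfn_i(x_i-h_i)$. For every $i$,
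\begin{equation}\label{key}
\begin{aligned}
\frac{a_i^qu_i^2+b_i^qv_i^2}{2}
&\leq c_i^q\left[\frac{u_i^{2p}+v_i^{2p}}{2}\right]^{1/p}\\
&\leq c_i^q\left[\frac{u_i^2+v_i^2}{2}+(2p-2)\Big(\frac{u_i-v_i}{2}\Big)^2\right]\\
&\leq c_i^q\big[\omega_i(x_i)+(\varkappa+2p-2)\,\omega_i(h_i)\big].
\end{aligned}
\end{equation}
The first line is H\"older's inequality, and the second is the two-point inequality of Lemma \ref{lem:two}. The third combines (\ref{mid}) for $\omega_i$ with the triangle inequality $|u_i-v_i|\leq2\mfn_i(h_i)$. Summing over $i$ and using $c\in\cA$, we obtain
\[
\tfrac12\left[\Phi(x+h)+\Phi(x-h)\right]\leq\Phi(x)+(\varkappa+2p-2)\Phi(h).
\]
By Lemma \ref{lem:mid}, the norm $\Phi^{1/2}$ is $(\varkappa+2p-2)$-smooth.

\paragraph{3$^o$. Conclusion.} By (\ref{dist}), $K^{-1/(4p)}\Phi^{1/2}$ is within factor $K^{1/(4p)}$ of $\theta^{1/2}(\omega(\cdot))$. The latter norm is within factor $\varsigma$ of (\ref{agg}), since $\theta$ is monotone and homogeneous. This proves the first claim. For the second, take $p=\lfloor\frac12\ln K\rfloor+1$, so that $2p-2\leq\ln K$ and $K^{1/(4p)}\leq\sqrt{e}$. \qed

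\subsection{Proof of Proposition \ref{prop:fact}}
If two norms are within factor $\varsigma$, so are their factor-norms. Hence we may assume that $\|\cdot\|$ is $\varkappa$-smooth, and must show the same for $\|\cdot\|'$. Given $u,v$, choose $x,h$ with $Px=u$, $Ph=v$, $\|x\|=\|u\|'$ and $\|h\|=\|v\|'$. Since $\|u\pm v\|'\leq\|x\pm h\|$, inequality (\ref{mid}) for $\|\cdot\|^2$ at $x,h$ implies (\ref{mid}) for $(\|\cdot\|')^2$ at $u,v$. It remains to apply Lemma \ref{lem:mid}. \qed

\subsection{Proof of Theorem \ref{thm:abs}}
\paragraph{1$^o$.} Let $\vartheta$ be a $\overline{\varkappa}$-smooth norm within factor $\overline{\varsigma}$ of $\theta$. Averaging $\vartheta^2$ over the $2^K$ sign changes of the coordinates preserves both properties, so we may assume that $\vartheta$ is absolute. Choose $\varkappa'$-smooth norms $\mfn_i$ within factor $\varsigma'$ of $\|\cdot\|_i$, define $\omega_i$ and $\omega$ as before, and now let $\Phi(x)=\vartheta(\omega(x))$. The function $\Phi^{1/2}$ is a norm, being of the form (\ref{agg}), and it is within factor $\varsigma'\sqrt{\overline{\varsigma}}$ of the norm in the theorem. It suffices to verify (\ref{mid}) for $\Phi$ with the constant $2\overline{\varkappa}+\varkappa'$.

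\paragraph{2$^o$.} We use a finite-difference version of the Hessian computation in \cite{JN22}, which removes the need to approximate by twice differentiable norms. Fix $x,h$, and let $g\in\bR^K$ have entries $g_i=h_i^T\nabla\omega_i(x_i)$. For every $\lambda>0$,
\[
|g_i|\leq2\mfn_i(x_i)\mfn_i(h_i)\leq\lambda\omega_i(x_i)+\lambda^{-1}\omega_i(h_i).
\]
Hence $\vartheta(g)\leq\lambda\Phi(x)+\lambda^{-1}\Phi(h)$, and taking the infimum over $\lambda$ gives $\vartheta^2(g)\leq4\Phi(x)\Phi(h)$. By (\ref{smooth}), we have $0\leq\omega(x\pm h)\leq\omega(x)\pm g+\varkappa'\omega(h)$ entrywise. Therefore
\begin{align*}
\tfrac12[\Phi(x+h)+\Phi(x-h)]-\varkappa'\Phi(h)
&\leq\tfrac12\left[\vartheta(\omega(x)+g)+\vartheta(\omega(x)-g)\right]\\
&\leq\left[\Phi^2(x)+\overline{\varkappa}\,\vartheta^2(g)\right]^{1/2}\\
&\leq\left[\Phi^2(x)+4\overline{\varkappa}\,\Phi(x)\Phi(h)\right]^{1/2}\\
&\leq\Phi(x)+2\overline{\varkappa}\,\Phi(h),
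\end{align*}
where the second line uses concavity of the square root and (\ref{mid}) for $\vartheta^2$. \qed

\subsection{Proof of Theorem \ref{thm:ell}}
By Proposition \ref{prop:fact}, it is enough to treat the norms (\ref{ell}) and (\ref{spec}) themselves.
\par\noindent
{\em (i):} The norm (\ref{ell}) is an aggregation of $K$ Euclidean norms composed with the injective map $x\mapsto[T_1^{1/2}x;\dots;T_K^{1/2}x]$. Apply Theorem \ref{thm:main} with $\varkappa=\varsigma=1$.
\par\noindent
{\em (ii):} Let $|X|_r$ be the $\ell_r$ norm of the vector of singular values of $X$. By \cite[Theorem 1]{BCL}, for $2\leq r<\infty$ and all square matrices $X,Y$ of the same size,
\[
\left[\tfrac12\left(|X+Y|_r^r+|X-Y|_r^r\right)\right]^{2/r}\leq|X|_r^2+(r-1)|Y|_r^2.
\]
The left-hand side is at least $\frac12(|X+Y|_r^2+|X-Y|_r^2)$, so $|\cdot|_r$ is $(r-1)$-smooth by Lemma \ref{lem:mid}. For $r=2+\ln d$ we have $\|X\|_{2,2}\leq|X|_r\leq e\|X\|_{2,2}$ on each $\bS^{d_i}$. The spectral norms in (\ref{spec}) are thus $(1+\ln d,\sqrt{e})$-regular. Apply Theorem \ref{thm:main} to them, and compose with the injective map $x\mapsto(S_1[x],\dots,S_K[x])$. \qed

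\subsection{Technical lemmas}\label{sec:tech}
Both lemmas are well known. We prove them to keep the note self-contained.
\begin{lemma}\label{lem:mid}
A norm $\mfn$ on $\bR^n$ is $\varkappa$-smooth if and only if $\Phi=\mfn^2$ satisfies {\rm(\ref{mid})}.
\end{lemma}
{\bf Proof.} Averaging (\ref{smooth}) over $\pm h$ gives (\ref{mid}). Conversely, assume (\ref{mid}). Fix $x$ and a subgradient $g$ of the convex function $\Phi$ at $x$, and let $R(h)=\Phi(x+h)-\Phi(x)-g^Th\geq0$. Then
\[
R(h)\leq R(h)+R(-h)\leq2\varkappa\Phi(h).
\]
Thus $\Phi$ is differentiable at $x$ with gradient $g$, and $C=\sup_{h\neq0}R(h)/\Phi(h)$ is finite. Inequality (\ref{mid}) at the point $x+h/2$ with increment $h/2$ gives
\[
R(h)\leq2R(h/2)+\tfrac{\varkappa}{2}\Phi(h)\leq\tfrac{C+\varkappa}{2}\Phi(h).
\]
Hence $C\leq\varkappa$, which is (\ref{smooth}). Finally, a differentiable convex function on $\bR^n$ is continuously differentiable \cite[Corollary 25.5.1]{Rock}. \qed

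\begin{lemma}[two-point inequality, \cite{Bonami}]\label{lem:two}
For all reals $u,v$ and every positive integer $p$,
\[
\left[\frac{u^{2p}+v^{2p}}{2}\right]^{1/p}\leq\frac{u^2+v^2}{2}+(2p-2)\Big(\frac{u-v}{2}\Big)^2.
\]
\end{lemma}
{\bf Proof.} Write $u=s+\delta$ and $v=s-\delta$, so that the right-hand side equals $s^2+(2p-1)\delta^2$. For $0\leq j\leq p$ we have $\binom{2p}{2j}=\binom{p}{j}\prod_{l=1}^j\frac{2p-2l+1}{2l-1}\leq\binom{p}{j}(2p-1)^j$. Therefore
\[
\frac{u^{2p}+v^{2p}}{2}=\sum_{j=0}^p\binom{2p}{2j}s^{2p-2j}\delta^{2j}\leq\left[s^2+(2p-1)\delta^2\right]^p.\tag*{$\Box$}
\]

\end{document}
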